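\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{clt}{Central limit theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\ph}{\hat{\bm p}_n}
\newcommand{\Dh}{\hat D_2(\mathcal{G})}
\newcommand{\dto}{\xrightarrow{\mathcal{D}}}

\begin{document}

\begin{center}
{\LARGE\bfseries Symmetry Testing with Ordinal Patterns:\\[0.2em] A Projection Approach\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

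\begin{abstract}
Betken, Micali and Ruiz Mar\'in obtained the null distribution of their ordinal pattern symmetry test from the limit theory of degenerate $U$-statistics. We give a short proof that avoids this theory. By Pythagoras' theorem, the statistic is an explicit term minus the squared length of a fixed projection of the pattern frequencies, so the classical central limit theorem for bounded mixing sequences is the only limit theorem needed. The proof works under a weaker mixing condition. It also removes an absolute continuity assumption that overlapping windows of continuous data cannot satisfy.
\end{abstract}

\section{Introduction}

Many time series models have a law that does not change when time runs backwards or when the sign of the data is flipped. Centered stationary Gaussian processes have both properties. Evidence against such a symmetry therefore rules out a whole family of models at once.

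Ordinal patterns, due to \citet{BP}, are a convenient source of such evidence; see \citet{Martinez} and \citet{Zanin} for the case of time reversal. Fix $d\ge2$ and write $\Sd$ for the set of permutations of $\{1,\dots,d\}$. The pattern $\Pi(\bm x)\in\Sd$ of $\bm x\in\mathbb R^d$ records the relative order of its coordinates. Neither the encoding of this order nor the rule for breaking ties matters below. For a stationary series $(X_s)_{s\in\mathbb Z}$, put $p(\pi)=\Prob(\Pi(X_0,\dots,X_{d-1})=\pi)$. \citet{BMR} describe a symmetry by a partition $\G$ of $\Sd$ into $m$ classes and test
\[
\mathcal H_0:\ p\text{ is constant on every }G\in\G
\qquad\text{against}\qquad
\mathcal H_1:\ p\text{ is not constant on some }G\in\G.
\]
Their main result, Theorem~1, gives the generalized chi-squared limit of their statistic under $\mathcal H_0$. The proof, which is the only one we know of, splits the statistic into a degenerate $U$-statistic and a remainder and solves the eigenvalue problem of an integral operator. It then applies a limit theorem of \citet{Carlstein} to the first part and the ergodic theorem for $U$-statistics of \citet{Aaronson} to the second.

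In this note we deduce the theorem from an exact identity and the central limit theorem for ordinary sums. Existence of the limit then takes three lines and involves no eigenvalues. The form stated by \citet{BMR} is the same limit written in an orthonormal basis. We use none of their auxiliary results.

The ingredients have precedents. The link between the number of coinciding patterns and the sum of squared pattern frequencies appears in \citet{WRKM}. \citet{Weiss} and \citet{SW} obtain limit laws for entropy-type statistics from the asymptotic normality of the pattern frequencies. These two papers are the closest to ours in method, and our Lemma~\ref{lem:clt} is Theorem~2.5 of the latter. That an inner product kernel turns a von Mises statistic into a squared norm is also well known; see \citet[Remark~4]{BV}. Our contribution is to combine these observations into a proof for an arbitrary partition, under weaker hypotheses.

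Section~\ref{sec:main} states the identity and the limit theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:outlook} discusses the scope of the argument. The proofs are in the Appendix.

\subsection*{Notation}

Stationarity is meant in the strict sense. The window $\bm X_s=(X_s,\dots,X_{s+d-1})^\top$ has law $F$. Vectors in $\mathbb R^{d!}$ are indexed by $\Sd$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. Let $\bm e(\bm x)\in\mathbb R^{d!}$ have entry $1$ in position $\Pi(\bm x)$ and $0$ elsewhere, and put
\[
\bm Y_s=\bm e(\bm X_s),\qquad
\bm p=\E[\bm Y_0]=(p(\pi))_{\pi\in\Sd},\qquad
\ph=\frac1n\sum_{s=1}^n\bm Y_s .
\]
We write $\dto$ for convergence in distribution.

\section{Main Results}\label{sec:main}

We first express the statistic through $\ph$. We then give its limit under $\mathcal H_0$ (Theorem~\ref{thm:null}) and, as a by-product, under $\mathcal H_1$ (Theorem~\ref{thm:alt}).

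\subsection{Test Statistic}

Let $\bm P$ be the matrix that replaces each entry of a vector by the average over its class. It is the orthogonal projection onto the vectors that are constant on every class. Hence $\bm Q=\bm I-\bm P$ is the orthogonal projection onto the vectors that sum to zero over every class, and
\[
\mathcal H_0\text{ holds}\iff\bm Q\bm p=\bm 0 .
\]
The symmetrized empirical frequencies are the entries of $\bm P\ph$. The statistic of \citet{BMR} is thus
\begin{equation}\label{eq:stat}
\Dh=\|\bm P\ph\|^2-S_n^d,\qquad
S_n^d=\frac1{n(n-1)}\sum_{1\le j\ne k\le n}\mathds 1\{\Pi(\bm X_j)=\Pi(\bm X_k)\},
\end{equation}
where $S_n^d$ estimates the symbolic correlation integral of \citet{Caballero}. By Proposition~\ref{prop:identity} in Appendix~\ref{app:aux}, every sample of size $n\ge2$ satisfies
\begin{equation}\label{eq:identity}
\boxed{\;n\Dh=\frac n{n-1}\bigl(1-\|\ph\|^2\bigr)-\bigl\|\sqrt n\,\bm Q\ph\bigr\|^2.\;}
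\end{equation}

\subsection{Limiting Distributions}

\begin{definition}
The $k$-th strong mixing coefficient of a stationary sequence $(V_s)_{s\in\mathbb Z}$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\sigma(V_s:s\le0)$ and $B\in\sigma(V_s:s\ge k)$.
\end{definition}

\begin{assumption}\label{ass}
The series $(X_s)$ is stationary, and the strong mixing coefficients $\alpha_k$ of the pattern sequence $(\Pi(\bm X_s))$ satisfy $\sum_{k\ge1}\alpha_k<\infty$.
\end{assumption}

For $k\ne0$, each entry of $\operatorname{Cov}(\bm Y_0,\bm Y_k)$ is a covariance of two indicators and is at most $\alpha_{|k|}$ in absolute value. Hence the series
\begin{equation}\label{eq:Gamma}
\bm\Gamma:=\sum_{k\in\mathbb Z}\operatorname{Cov}(\bm Y_0,\bm Y_k)
=\lim_{n\to\infty}\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\operatorname{Cov}(\bm Y_0,\bm Y_k)
=\lim_{n\to\infty}\operatorname{Cov}\bigl(\sqrt n\,\ph\bigr)
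\end{equation}
converges absolutely to a covariance matrix. Let $\bm\xi\sim\mathcal N(\bm0,\bm\Gamma)$.

To state the limit also in its original form, we recall the kernel of \citet{BMR},
\begin{equation}\label{eq:h}
h(\bm x,\bm y)=\sum_{G\in\G}\frac{\mathds 1\{\Pi(\bm x),\Pi(\bm y)\in G\}}{|G|}-\mathds 1\{\Pi(\bm x)=\Pi(\bm y)\}
=-\langle\bm e(\bm x),\bm Q\bm e(\bm y)\rangle .
\end{equation}
The last equality holds because the two terms in the middle are the entries of $\bm P$ and $\bm I$ in position $(\Pi(\bm x),\Pi(\bm y))$. Let $\lambda_1,\dots,\lambda_t$ be the nonzero eigenvalues, with multiplicity, of the operator $\mathcal Ag=\int h(\cdot,\bm y)g(\bm y)\,dF(\bm y)$ on $L^2(F)$, and let $g^{(1)},\dots,g^{(t)}$ be any corresponding orthonormal eigenfunctions. The proof will show that, under $\mathcal H_0$, we have $t\le d!-m$, with equality if all patterns have positive probability.

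\begin{theorem}[under $\mathcal H_0$]\label{thm:null}
If Assumption~\ref{ass} and $\mathcal H_0$ hold, then
\begin{equation}\label{eq:limit}
n\Dh\dto L:=1-\|\bm p\|^2-\|\bm Q\bm\xi\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:spectral}
L\overset{\mathcal D}{=}\sum_{i=1}^t\lambda_i(W_i^2-1)+c,
\qquad
c=\sum_{G\in\G}\frac{\Prob(\Pi(\bm X_0)\in G)}{|G|}-\|\bm p\|^2,
\end{equation}
where $\bm W=(W_1,\dots,W_t)^\top$ is a centered Gaussian vector with
\begin{equation}\label{eq:covW}
\E[W_iW_j]=\sum_{k\in\mathbb Z}\E\bigl[g^{(i)}(\bm X_0)g^{(j)}(\bm X_k)\bigr].
\end{equation}
\end{theorem}

This theorem and the two statements below are proved in Appendix~\ref{app:proofs}.

\begin{remark}
Theorem~\ref{thm:null} contains Theorem~1 of \citet{BMR}. Since
$\|\bm p\|^2=\iint\mathds 1\{\Pi(\bm x)=\Pi(\bm y)\}\,dF(\bm x)\,dF(\bm y)$,
the right-hand side of \eqref{eq:spectral} is exactly their limit. They assume $\sum_k\tilde\alpha_k^{\delta/(2+\delta)}<\infty$ for some $\delta>0$, where the $\tilde\alpha_k$ are the mixing coefficients of $(\bm X_s)$. This implies Assumption~\ref{ass}, because $\alpha_k\le\tilde\alpha_k\le\tilde\alpha_k^{\delta/(2+\delta)}$. We need neither their moment condition on the $g^{(i)}$ nor their condition that the law $F_k$ of $(\bm X_0,\bm X_k)$ satisfy $F_k\ll F\times F$ for all $k\ge1$.
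\end{remark}

\begin{remark}\label{rem:ac}
The last condition fails whenever $X_0$ has a continuous distribution. Indeed, consecutive windows overlap, so the set $\{(\bm x,\bm y):x_2=y_1\}$ has measure one under $F_1$ and measure zero under $F\times F$. For general kernels a condition of this kind cannot simply be deleted \citep[Proposition~2]{BV}. Here it can, since \eqref{eq:identity} holds for every sample.
\end{remark}

\begin{theorem}[under $\mathcal H_1$]\label{thm:alt}
Let Assumption~\ref{ass} and $\mathcal H_1$ hold, and put $\theta=-\|\bm Q\bm p\|^2<0$ and $\sigma^2=\langle\bm Q\bm p,\bm\Gamma\bm Q\bm p\rangle$. Then
\[
\sqrt n\,\bigl(\Dh-\theta\bigr)\dto\mathcal N(0,4\sigma^2).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $0<\varepsilon<1$. Under $\mathcal H_0$, if $\bm Q\bm\Gamma\bm Q\ne\bm0$ and $c_\varepsilon$ is the $\varepsilon$-quantile of $L$, then $\Prob(n\Dh<c_\varepsilon)\to\varepsilon$. Under $\mathcal H_1$, $\Prob(n\Dh<x)\to1$ for every $x\in\mathbb R$.
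\end{corollary}

\begin{remark}
By \eqref{eq:h}, $\theta=\iint h\,dF\,dF$, and $\sigma^2$ is the long-run variance of $\int h(\bm X_s,\bm y)\,dF(\bm y)=-\langle\bm Y_s,\bm Q\bm p\rangle$. So Theorem~\ref{thm:alt} has the same centering and limit as Theorem~2 of \citet{BMR}. That companion result is stated for approximating functionals of absolutely regular processes. This is a different dependence assumption, and we do not claim to cover it.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph*{Setting A (independent data).}
Let the $X_s$ be i.i.d.\ and continuous, $d=2$ and $\G=\{\mathcal S_2\}$. The indicators of $X_s<X_{s+1}$ have variance $\frac14$, covariance $\frac16-\frac14$ at lag one and covariance zero at larger lags. Thus $\bm\xi=(\zeta,-\zeta)^\top$ with $\zeta\sim\mathcal N(0,\frac1{12})$, and \eqref{eq:limit} gives $L=\frac12-\frac16\chi_1^2$ in law. Formula \eqref{eq:spectral} agrees, with $\lambda_1=-\frac12$, $\E[W_1^2]=\frac13$ and $c=0$.

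\paragraph*{Setting B (Gaussian moving average).}
\citet{BMR} simulate the null distribution for a Gaussian MA(1) process with $d=3$, taking the two monotone patterns as one class and the other four as the second. By Remark~\ref{rem:ac}, this process violates the condition $F_1\ll F\times F$. Since $\alpha_k=0$ for $k\ge4$, Theorem~\ref{thm:null} applies and justifies the limit law used in that experiment.

\section{Outlook and Discussion}\label{sec:outlook}

The argument uses nothing about $\Pi$ except that it takes finitely many values, so it applies to any finite symbolization of a stationary series. Dependence enters only through the absolute convergence in \eqref{eq:Gamma} and through Lemma~\ref{lem:clt}. Any condition that yields these two facts can replace Assumption~\ref{ass}; \citet[Theorem~2.3]{SW} give one for approximating functionals. Identity \eqref{eq:identity} also remains valid under long-range dependence, where it reduces the study of the test to that of the pattern frequencies.

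\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

Appendix~\ref{app:aux} establishes the identity and the asymptotic normality of $\ph$. Appendix~\ref{app:proofs} combines the two.

\section{Auxiliary Results}\label{app:aux}

\begin{proposition}\label{prop:identity}
Identity \eqref{eq:identity} holds for every $n\ge2$ and every sample.
\end{proposition}

\begin{proof}
Since $\mathds 1\{\Pi(\bm X_j)=\Pi(\bm X_k)\}=\langle\bm Y_j,\bm Y_k\rangle$ and $\|\bm Y_j\|=1$,
\[
S_n^d=\frac{\|n\ph\|^2-n}{n(n-1)}=\|\ph\|^2-\frac{1-\|\ph\|^2}{n-1}.
\]
By Pythagoras' theorem, $\|\bm P\ph\|^2=\|\ph\|^2-\|\bm Q\ph\|^2$. Insert both in \eqref{eq:stat} and multiply by $n$.
\end{proof}

We quote one limit theorem, which concerns sums of bounded real variables.

\begin{clt}[{\citealp[Theorem~18.5.4]{IL}}]
Let $(\eta_s)$ be a stationary sequence of bounded, centered real random variables with summable strong mixing coefficients. Then $\tau^2=\sum_{k\in\mathbb Z}\E[\eta_0\eta_k]$ is finite, and if $\tau^2>0$, then $n^{-1/2}\sum_{s=1}^n\eta_s\dto\mathcal N(0,\tau^2)$.
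\end{clt}

\begin{lemma}\label{lem:clt}
Under Assumption~\ref{ass}, $\bm\xi_n:=\sqrt n\,(\ph-\bm p)\dto\bm\xi$. In particular, $\ph\to\bm p$ in probability.
\end{lemma}

\begin{proof}
Fix $\bm a\in\mathbb R^{d!}$ and take $\eta_s=\langle\bm a,\bm Y_s-\bm p\rangle$, so that $\tau^2=\langle\bm a,\bm\Gamma\bm a\rangle$. If $\tau^2>0$, the central limit theorem gives $\langle\bm a,\bm\xi_n\rangle\dto\langle\bm a,\bm\xi\rangle$. If $\tau^2=0$, the same holds because $\E[\langle\bm a,\bm\xi_n\rangle^2]\to0$ by \eqref{eq:Gamma}. Now apply the Cram\'er--Wold device.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
\emph{Convergence.} As $\bm Q\bm p=\bm0$, identity \eqref{eq:identity} reads
\[
n\Dh=\frac n{n-1}\bigl(1-\|\ph\|^2\bigr)-\|\bm Q\bm\xi_n\|^2 .
\]
By Lemma~\ref{lem:clt}, the first term tends to $1-\|\bm p\|^2$ in probability and $\|\bm Q\bm\xi_n\|^2\dto\|\bm Q\bm\xi\|^2$. Slutsky's lemma gives \eqref{eq:limit}.

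\medskip\noindent
\emph{The limit in coordinates.} Let $p_G$ be the common value of $p$ on the class $G$. For each $G$, choose $|G|-1$ orthonormal vectors that vanish outside $G$ and whose entries sum to zero. Together they form an orthonormal basis $\bm v_1,\dots,\bm v_{d!-m}$ of the range of $\bm Q$. Put $q_i=p_G$ if $\bm v_i$ is supported in $G$, and $f_i=\langle\bm v_i,\bm e(\cdot)\rangle$. By \eqref{eq:h}, and since $p$ equals $q_i$ on the support of $\bm v_i$,
\[
h(\bm x,\bm y)=-\sum_if_i(\bm x)f_i(\bm y),\qquad
\int f_i\,dF=0,\qquad
\int f_if_j\,dF=q_i\langle\bm v_i,\bm v_j\rangle=q_i\delta_{ij}.
\]
So $f_i=0$ $F$-almost everywhere if $q_i=0$, and the remaining functions $g^{(i)}=f_i/\sqrt{q_i}$ are orthonormal, with $\mathcal Ag=-\sum_{i:q_i>0}q_i\,g^{(i)}\int g^{(i)}g\,dF$. The nonzero eigenvalues are therefore the numbers $\lambda_i=-q_i$ with $q_i>0$, which we index by $i\le t$. Next, by \eqref{eq:Gamma},
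\[
\E\bigl[\langle\bm v_i,\bm\xi\rangle\langle\bm v_j,\bm\xi\rangle\bigr]
=\langle\bm v_i,\bm\Gamma\bm v_j\rangle
=\sum_{k\in\mathbb Z}\E\bigl[f_i(\bm X_0)f_j(\bm X_k)\bigr].
\]
Hence $\langle\bm v_i,\bm\xi\rangle=0$ almost surely for $i>t$, and the variables $W_i=\langle\bm v_i,\bm\xi\rangle/\sqrt{q_i}$, $i\le t$, satisfy \eqref{eq:covW}. Now \eqref{eq:spectral} follows by adding the two equations
\begin{align*}
\sum_{i\le t}\lambda_iW_i^2&=-\sum_i\langle\bm v_i,\bm\xi\rangle^2=-\|\bm Q\bm\xi\|^2,\\
c-\sum_{i\le t}\lambda_i&=\sum_Gp_G-\|\bm p\|^2+\sum_G(|G|-1)p_G=1-\|\bm p\|^2 .
\end{align*}
Any other choice of orthonormal eigenfunctions differs from this one by an orthogonal matrix $\bm O$ commuting with $\operatorname{diag}(\lambda_1,\dots,\lambda_t)$. It replaces $\bm W$ by $\bm O\bm W$ in law, which leaves $\sum_i\lambda_iW_i^2$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
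By \eqref{eq:identity}, Lemma~\ref{lem:clt} and Slutsky's lemma,
\[
\sqrt n\,\bigl(\Dh-\theta\bigr)
=\frac{\sqrt n}{n-1}\bigl(1-\|\ph\|^2\bigr)-\bigl\langle\bm Q(\ph+\bm p),\bm\xi_n\bigr\rangle
\dto-2\langle\bm Q\bm p,\bm\xi\rangle,
\]
and the limit has law $\mathcal N(0,4\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In law, $\|\bm Q\bm\xi\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\bm Q\bm\Gamma\bm Q$. If this matrix is nonzero, $L$ has no atoms, and the first claim follows from \eqref{eq:limit}. Under $\mathcal H_1$, Theorem~\ref{thm:alt} gives $\Dh\to\theta<0$ in probability, so $n\Dh\to-\infty$ in probability.
\end{proof}

\end{document}
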